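# A necessary and sufficient condition for counting the jumps of a regression curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask which assumptions are needed to estimate the number of jumps in a regression curve. The design is equally spaced and the errors are independent and identically distributed. The continuous part of the curve lies in a known Banach space of continuous functions that contains the constants and is stable under rescaling of subintervals. We show that consistent estimation is possible if and only if the norm needed to interpolate a unit step on a grid is unbounded as the grid is refined. If it is unbounded, one estimator is strongly consistent for every error distribution, with no moment condition and no known minimum jump size. Its error probability can be made eventually at most $\exp(-a_n)$ for any prescribed $a_n=o(n)$, which is best possible for normal errors. If it is bounded, no estimator is consistent, even without noise. Thus absolute continuity is not enough, whereas absolute convergence of the Fourier series is. For certain spaces of logarithmic regularity, with a known norm bound and well-separated jumps, we also find the smallest countable jump size, including its constant.

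*Some key words*: Baire category; Besov space; Heavy tails; Jump regression analysis; Model selection; Strong consistency.

## 1. INTRODUCTION

Climate records and copy number profiles often show abrupt changes on top of a drifting background (Qiu & Yandell, 1998; Pein, 2021). The number of changes is usually the first quantity of interest, and the background is a nuisance about which little is known. Some restriction on it is needed, since a steep continuous rise resembles a jump. This paper determines what the restriction must be.

Estimators of an unknown number of jumps go back to Yin (1988), Wu & Chu (1993) and Qiu (1994). Xia & Qiu (2015) proposed a jump information criterion that needs neither a minimum jump size nor a significance level. Their Theorem 3 gives almost sure consistency when the curve has a bounded second derivative between jumps and the errors have finite variance. Spokoiny (1998) treated piecewise smooth curves adaptively. Wu & Zhou (2019) allowed a growing number of shrinking jumps and non-stationary dependent errors, for piecewise smooth trends and errors with more than two moments. The consistency theorems that we know of all control the continuous part through a prescribed modulus of continuity, usually by bounding derivatives, and give only sufficient conditions on it.

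Sharper theory exists when the mean is piecewise constant (Frick et al., 2014; Verzelen et al., 2023), but there the question does not arise. On the negative side, Kamat (2018) and Bertanha & Moreira (2020) showed that, under weak smoothness assumptions, tests for a discontinuity have no power if their level is controlled uniformly. This does not rule out consistency at each fixed curve. Consistency in that sense has been characterized topologically for independent and identically distributed observations (Dembo & Peres, 1994; Boeken et al., 2026). Those criteria do not cover a fixed design, where the values of the curve on a finite grid are decisive.

In this paper, we attach to a smoothness class a sequence $\kappa_k$, the cost of interpolating a unit step at $2k$ equally spaced points. Under Assumptions 1 and 2 below, the jumps can be counted if and only if this sequence is unbounded. Using a new estimator, we thereby strengthen Theorem 3 of Xia & Qiu (2015) in three ways. The smoothness condition becomes necessary as well as sufficient, the moment condition disappears, and the error probability has a nearly exponential bound. The result covers classes with no common modulus of continuity, on which thresholding a fixed kernel statistic fails.

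Several ingredients are borrowed. Choosing the simplest model compatible with the data follows Donoho (1988), Davies & Kovac (2001) and Frick et al. (2014). Smooth truncation at a growing scale is familiar from Catoni (2012). Category arguments are standard in the testing literature cited above. Our calculation for Fourier series is a sampled version of the jump formula of Lukács (1920); see also Gelb & Tadmor (1999).

## 2. STATISTICAL METHODS

### 2·1. *Statistical model*

We observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n\quad(i=1,\ldots,n),\tag{1}$$

where the errors are independent with a common distribution that is arbitrary and does not depend on $n$. The curve is

$$f(x)=f_C(x)+f_J(x)=f_C(x)+\sum_{j=1}^{m_0}d_jI(x>s_j),\tag{2}$$

with $m_0\ge0$, $d_j\ne0$ and $0=s_0<s_1<\cdots<s_{m_0+1}=1$. Functions of the form $f_J$ are called step functions. When $m_0\geq 1$, put $\delta=\min_j|d_j|$ and $\eta=\min_{0\le j\le m_0}(s_{j+1}-s_j)$.

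The part $f_C$ belongs to a linear space $\mathcal G$ of real continuous functions on $[0,1]$. This space carries a seminorm $R$, which we call roughness.

*Assumption* 1. The constants belong to $\mathcal G$ and have roughness zero. For some $A_0<\infty$, we have $\operatorname{osc}(g)=\sup_{x,y}|g(x)-g(y)|\le A_0R(g)$ on $\mathcal G$. The space is complete in the norm $\|g\|=|g(0)|+R(g)$.

*Assumption* 2. There are $A\ge1$ and $\alpha\ge0$ with the following property. If $g\in\mathcal G$, $a\ge0$, $b>0$ and $a+b\le1$, then $g_{a,b}(x)=g(a+bx)$ belongs to $\mathcal G$ and $R(g_{a,b})\le Ab^{-\alpha}R(g)$.

Any Banach space that contains the constants and embeds continuously in $C[0,1]$ satisfies Assumption 1, with $R$ the distance to the constants. Assumption 2 says that a piece of an admissible curve, stretched to the unit interval, is admissible. Neither assumption imposes any smoothness beyond continuity.

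For an integer $k\ge1$ and $\theta\ge0$, define the interpolation cost

$$\kappa_k(\theta)=\inf\Big\{R(g):g\in\mathcal G,\ \max_{0\le i\le2k-1}\Big|g\Big(\frac{i}{2k-1}\Big)-I(i\ge k)\Big|\le\theta\Big\},\qquad\kappa_k=\kappa_k(0),\tag{3}$$

where $\inf\emptyset=\infty$.

### 2·2. *Model estimation for a given number of jumps*

Choose a tolerance $\tau>0$ and an integer window length $1\le\ell\le n$. Put

$$Z_i=\tau^{-2}\sin(\tau^2Y_i),\qquad D(v)=\max_{0\le l\le n-\ell}\Big|\frac1\ell\sum_{i=l+1}^{l+\ell}v_i\Big|\quad(v\in\mathbb R^n).$$

Inside $D$, a function stands for the vector of its values at the design points. The $Z_i$ are bounded. For small $\tau$ their means are nearly an affine function of $f(x_i)$, whatever the error distribution, so the transformation respects the linear structure of $\mathcal G$.

The least roughness with which $m$ jumps can explain the data is

$$S_n(m)=\inf\{R(g):g\in\mathcal G,\ u\text{ a step function with at most }m\text{ jumps},\ D(Z-g-u)<\tau\}.\tag{4}$$

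Each set $\{S_n(m)<t\}$ is open, so $S_n(m)$ is measurable. Also $S_n(n-1)=0$. The next result describes how $S_n(m)$ changes at $m=m_0$.

**PROPOSITION 1.** *Let Assumptions 1 and 2 hold. Suppose that $\tau\max_if(x_i)^2\le1$ and $\rho=E\cos(\tau^2\varepsilon_1)>0$. With probability at least $1-2n\exp(-\ell\tau^6/8)$, we have $S_n(m_0)\le R(f_C)$ and*

$$S_n(m)\ge\frac{(\eta/8)^\alpha}{A}\,\rho\delta\,\kappa_k\Big(\frac{2\tau}{\rho\delta}\Big)-R(f_C)\tag{5}$$

*for all $m<m_0$ and all integers $1\le k\le n\eta/(4\ell)$.*

To locate $m$ jumps we use moving sums, as in Eichinger & Kirch (2018). Put $V_i=\arctan Y_i$, $\nu=\lfloor n^{1/2}\rfloor$ and

$$T(l)=\sum_{r=1}^{\nu}(V_{l+r}-V_{l+1-r})\quad(\nu\le l\le n-\nu).$$

Select a maximizer of $|T|$ and discard all indices within distance $2\nu$ of it. Repeat until $m$ indices have been selected or none remain. The selected indices, ordered and divided by $n$, are the estimators $\hat s_j(m)$.

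### 2·3. *Roughness criterion*

Given a cut-off $\lambda\ge0$, our estimators are

$$\hat m=\min\{m\ge0:S_n(m)\le\lambda\},\qquad\hat s_j=\hat s_j(\hat m).\tag{6}$$

By Proposition 1, $\lambda$ should exceed the unknown $R(f_C)$ but grow more slowly than the interpolation cost. Given a sequence $a_n\ge0$ with $a_n=o(n)$, we take, for all $n$ large enough that $\tau_n<1$,

$$\tau_n=\Big[\frac{8\{a_n+\log(2n)\}}{n}\Big]^{1/8},\qquad\ell_n=\lceil n\tau_n^2\rceil,\qquad\lambda_n=\{\min(K_n,n)\}^{1/2},\tag{7}$$

where $K_n=\max_{1\le k\le1/\tau_n}\kappa_k(\tau_n^{1/2})$. These choices depend only on $(\mathcal G,R)$, $a_n$ and $n$. They are made for the asymptotic theory; we do not study computation or small-sample tuning.

## 3. STATISTICAL PROPERTIES

An estimator is a sequence of Borel functions of the data. It is consistent at $f$ if it equals $m_0$ with probability tending to one. A set is meagre if it is a countable union of nowhere dense sets.

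**THEOREM 1.** *Consider model (1)–(2) under Assumptions 1 and 2.*

(i) *Suppose that $\sup_k\kappa_k=\infty$. Let $0\le a_n=o(n)$, and define $\hat m$ by (6) and (7). For every $f$ with $f_C\in\mathcal G$ and every error distribution,*

$$\operatorname{pr}(\hat m\ne m_0)\le\exp(-a_n)\quad\text{for all sufficiently large }n.\tag{8}$$

*In particular, if $a_n\ge2\log n$, then almost surely $\hat m=m_0$ for all large $n$.*

(ii) *Suppose that $\sup_k\kappa_k<\infty$. Fix any error distribution, possibly the point mass at zero, and any estimator. For every $g$ outside a meagre subset of $\mathcal G$, the estimator is inconsistent at one or more of the curves*

$$g,\qquad g+j^{-1}I(x>1/2)\quad(j=1,2,\ldots).$$

*In particular, no estimator is consistent at every $f$ with $f_C\in\mathcal G$.*

Theorem 1 leaves no intermediate case. Either the jumps cannot be counted from noiseless data, or they can be counted under every error distribution. The assumptions of Xia & Qiu (2015) make $f_C$ Lipschitz, and for the Lipschitz class $\kappa_k=2k-1$. Their setting is therefore covered by (i). The sample size from which (8) holds depends on $f$ and on the error distribution.

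Since $\hat m$ is an integer, an almost sure bound on $|\hat m-m_0|$ that tends to zero says only that $\hat m=m_0$ eventually. The error probability is a finer measure of convergence, and (8) gives its exact attainable range.

**THEOREM 2.** *Let the errors be $N(0,\sigma^2)$ with $\sigma>0$ known. If $\tilde m$ is consistent at every $f$ with $f_C\in\mathcal G$, then $n^{-1}\log\operatorname{pr}(\tilde m\ne m_0)\to0$ at every such $f$.*

The interpolation cost also determines how small the jumps may be, provided that it grows slowly.

*Assumption* 3. Assumption 2 holds with $A=1$ and $\alpha=0$. The $\kappa_n$ are finite, $\kappa_n\to\infty$, $\log\kappa_n=o(\log n)$, and

$$\liminf_{\theta\downarrow0}\ \liminf_{n\to\infty}\ \kappa_{\lfloor n^{1-\theta}\rfloor}(\theta)/\kappa_n\ge1.$$

Fix $B,M>0$ and a sequence $0<\eta_n\le1/2$ with $\log(1/\eta_n)=o(\log n)$. For $c>0$, let $\mathcal F_n(c)$ consist of the curves (2) with $R(f_C)\le B$ and $\max_i|f(x_i)|\le M$ that either have no jumps or satisfy $\eta\ge\eta_n$ and $\delta\ge cB/\kappa_n$. The number of jumps may grow with $n$.

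**THEOREM 3.** *Let Assumptions 1–3 hold, and fix any error distribution.*

(i) *If $c>2$, there is a $\theta\in(0,1)$, depending only on $c$ and $(\mathcal G,R)$, for which (6) with $\tau=n^{-\theta/24}$, $\ell=\lceil n^{\theta/2}\rceil$ and $\lambda=B$ satisfies, for all large $n$,*

$$\sup_{f\in\mathcal F_n(c)}\operatorname{pr}(\hat m\ne m_0)\le2n\exp(-n^{\theta/4}/8).$$

(ii) *If $c<2$, then for all large $n$ every estimator $\tilde m$ has $\sup_{f\in\mathcal F_n(c)}\operatorname{pr}(\tilde m\ne m_0)\ge1/2$.*

The smallest countable jump size is thus asymptotic to $2B/\kappa_n$. Neither its order nor its constant depends on the noise. We next return to a fixed curve and consider the jump positions.

**THEOREM 4.** *Assume the conditions of Theorem 1(i), with $a_n\ge2\log n$ and $m_0\ge1$. There are $c,C>0$, depending on $f$ and the error distribution, such that for all large $n$ and all $r>0$,*

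$$\operatorname{pr}\Big(\hat m\ne m_0\ \text{ or }\ \max_j|\hat s_j-s_j|>r/n\Big)\le e^{-a_n}+Ce^{-cr}+Ce^{-cn^{1/2}}.$$

*Hence the location errors are $O_p(1/n)$, and $O(n^{-1}\log n)$ almost surely.*

The rate $1/n$ is known for smooth curves with a known number of jumps (Loader, 1996; Müller & Song, 1997). Theorem 4 retains it, without moment conditions, in every class of Theorem 1(i). Xia & Qiu (2015, Theorem 4) obtained the slower almost sure rate $(h_n\log n/n)^{1/2}$, where $h_n$ is their bandwidth.

## 4. EXAMPLES

### 4·1. *Four families of smoothness classes*

*Example* 1. Let $\omega$ be continuous, concave and nondecreasing on $[0,1]$, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Take all $g$ for which $R(g)=\sup_{x\ne y}|g(x)-g(y)|/\omega(|x-y|)$ is finite.

*Example* 2. Take all continuous functions, with $R=\operatorname{osc}$. Alternatively, take the absolutely continuous functions or the continuous functions of bounded variation, with $R$ the total variation.

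*Example* 3. Take the functions that can be written on $[0,1]$ as $g(x)=c+\operatorname{Re}\int_{\mathbb R} e^{\mathrm i\xi x}\mu(d\xi)$, with $c$ real and $\mu$ a finite complex measure. Let $R(g)$ be the infimum of the total variation of $\mu$ over all such representations. This class contains the sum of every absolutely convergent Fourier series.

*Example* 4. Let $0<\beta<1$, $1\le p<\infty$ and $1\le q\le\infty$. Put $\omega_p(g,t)=\sup_{0<h\le t}\|g(\cdot+h)-g\|_{L^p[0,1-h]}$. Take the continuous members of the Besov space $B^\beta_{p,q}$, with

$$R(g)=\operatorname{osc}(g)+\|t^{-\beta}\omega_p(g,t)\|_{L^q((0,1),\,dt/t)}.$$

**PROPOSITION 2.** *All these classes satisfy Assumptions 1 and 2. For fixed $0\le\theta<1/2$, the following hold.*

(a) *In Example 1, $\kappa_k(\theta)=(1-2\theta)/\omega\{1/(2k-1)\}$.*

(b) *In Example 2, $\kappa_k\le1$.*

(c) *In Example 3, $\kappa_k(\theta)\sim(1-2\theta)\pi^{-1}\log k$.*

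(d) *In Example 4, $\kappa_k$ is unbounded if and only if either $\beta>1/p$, or $\beta=1/p$ and $q=1$. In the latter, critical case, $\kappa_k(\theta)\sim(1-2\theta)\log k$.*

Any prescribed modulus of continuity therefore suffices. The choice $\omega(t)=\{\gamma+1+\log(1/t)\}^{-\gamma}$, with $\gamma>0$, gives one estimator for all Hölder exponents at once. Yet every continuous function lies in some class of Example 1. By (b) and Theorem 1(ii), no estimator serves all of these classes, so the dependence of (6) on $\mathcal G$ is unavoidable.

Assumption 3 holds for this logarithmic modulus, for Example 3 and for the critical Besov class. The thresholds in Theorem 3 are, respectively,

$$\frac{2B}{(\log n)^\gamma},\qquad\frac{2\pi B}{\log n},\qquad\frac{2B}{\log n}.$$

### 4·2. *Comparison with kernel thresholding*

Many jump detectors compare a kernel statistic with a threshold, which must tend to zero if jumps of every size are to be found. Such rules fail on two of the classes in which (6) succeeds.

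**PROPOSITION 3.** *Let $\mathcal G$ be the class of Example 3 or the critical Besov class, and let the errors be symmetric. Let $W$ be bounded, piecewise continuous, compactly supported and not almost everywhere zero. Take deterministic positive sequences with $h_n\to0$, $nh_n\to\infty$ and $t_n\to0$. Then there is an $f\in\mathcal G$, with no jumps, such that for infinitely many $n$,*

$$\operatorname{pr}\Big\{\Big|\frac1{nh_n}\sum_{i=1}^nY_iW\Big(\frac{x_i-1/2}{h_n}\Big)\Big|>t_n\Big\}\ge\frac12.$$

## SUPPLEMENTARY MATERIAL

### S1. *Two lemmas*

**LEMMA 1.** (a) *For each $k$, $\kappa_k(\theta)\uparrow\kappa_k$ as $\theta\downarrow0$.*

(b) *If $\kappa_n<L$, there is a $g_n\in\mathcal G$ with $g_n(x_i)=I(x_i>1/2)$ for $i=1,\ldots,n$ and $\|g_n\|=R(g_n)\le2^\alpha AL$.*

*Proof.* (a) Let $H\subset\mathbb R^{2k}$ be the subspace of grid values of members of $\mathcal G$. If the step vector in (3) is not in $H$, it has positive distance from $H$, and $\kappa_k(\theta)=\infty$ for small $\theta$. Otherwise, note that the infimum of $R(g)$ over functions with grid values $v$ is a finite seminorm of $v\in H$. It is continuous because $H$ is finite-dimensional, and the claim follows.

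(b) Choose $g$ with $R(g)<L$ and $g\{i/(2n-1)\}=I(i\ge n)$ for $0\le i\le2n-1$. Put $g_n=g_{a,b}$, where

$$a=\frac{n-1-\lfloor n/2\rfloor}{2n-1},\qquad b=\frac n{2n-1}>\frac12.$$

Then $g_n(i/n)=I(i>n/2)$ for $0\le i\le n$. In particular $g_n(0)=0$, and Assumption 2 gives the bound. □

**LEMMA 2.** *Let $g\in\mathcal G$. Let $u$ be a step function whose only jump in $(s-\eta/2,s+\eta/2)\subset(0,1)$ is at $s$ and has size $d\neq0$. If $D(g+u)\le\theta$ and $1\le k\le n\eta/(4\ell)$, then*

$$|d|\,\kappa_k(\theta/|d|)\le A(8/\eta)^\alpha R(g).$$

*Proof.* Put $l=\lfloor ns\rfloor$ and $\Delta=\lfloor n\eta/(4k)\rfloor$. Then $\Delta\ge\ell$ and $n\eta/8\le k\Delta\le n\eta/4$. Consider the windows

$$J_i=\{l+(i-k)\Delta+r:1\le r\le\ell\}\quad(i=0,\ldots,2k-1).$$

Their design points lie in $(s-\eta/4,s]$ if $i<k$, and in $(s,s+\eta/4]$ if $i\ge k$. Hence $u=c_0+dI(i\ge k)$ on $J_i$, for some constant $c_0$. Define

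$$\bar g(x)=\frac1\ell\sum_{r=1}^\ell g\Big(\frac{l-k\Delta+r}{n}+bx\Big),\qquad b=\frac{(2k-1)\Delta}{n}\ge\frac\eta8.$$

All arguments of $g$ lie in $[0,1]$. By Assumption 2 and the triangle inequality, $\bar g\in\mathcal G$ and $R(\bar g)\le A(8/\eta)^\alpha R(g)$.

Moreover, $\bar g\{i/(2k-1)\}$ is exactly the average of $g$ over the design points of $J_i$. Thus $D(g+u)\le\theta$ implies

$$|\bar g\{i/(2k-1)\}+c_0+dI(i\ge k)|\le\theta\quad(i=0,\ldots,2k-1).$$

So $-(\bar g+c_0)/d$ is admissible in the definition of $\kappa_k(\theta/|d|)$, and its roughness is $R(\bar g)/|d|$. □

### S2. *Proof of Proposition 1*

Put $c_0=\tau^{-2}E\sin(\tau^2\varepsilon_1)$. Taylor expansion of the sine about $\tau^2\varepsilon_i$ gives

$$|EZ_i-c_0-\rho f(x_i)|\le\tau^2f(x_i)^2/2\le\tau/2.$$

The $Z_i$ are independent and $|Z_i|\le\tau^{-2}$. By Hoeffding's (1963) inequality, the average of $Z_i-EZ_i$ over a given window has modulus at least $\tau/2$ with probability at most $2\exp(-\ell\tau^6/8)$. There are at most $n$ windows. Hence, with the stated probability,

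$$D(Z-c_0-\rho f)<\tau.\tag{9}$$

Assume (9). The pair $(c_0+\rho f_C,\rho f_J)$ is admissible in (4) for $m=m_0$. Since $\rho\le1$, this gives $S_n(m_0)\le R(f_C)$.

Now let $m<m_0$ and let $(g,u)$ be admissible in (4). The $m_0$ intervals $(s_j-\eta/2,s_j+\eta/2)$ are disjoint, so one of them contains no jump of $u$. In that interval, $\rho f_J-u$ has a single jump, of size $\rho d_j$ at $s_j$. By (9) and the triangle inequality,

$$D\{(c_0+\rho f_C-g)+(\rho f_J-u)\}<2\tau.$$

Lemma 2 yields

$$\rho|d_j|\,\kappa_k\{2\tau/(\rho|d_j|)\}\le A(8/\eta)^\alpha\{R(f_C)+R(g)\}.$$

The left side is nondecreasing in $|d_j|$, so we may replace $|d_j|$ by $\delta$. Taking the infimum over $(g,u)$ gives (5). □

### S3. *Proof of Theorem 1*

(i) We have $\tau_n\to0$, so $\rho=\rho_n\to1$ by dominated convergence. Since $f$ is bounded, Proposition 1 applies for large $n$. Its exceptional probability is at most $2n\exp(-n\tau_n^8/8)=\exp(-a_n)$.

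By Lemma 1(a), $\liminf_nK_n\ge\kappa_k$ for every $k$. Hence $K_n\to\infty$, $\lambda_n\to\infty$ and $K_n/\lambda_n\to\infty$. For large $n$, and outside the exceptional event, $S_n(m_0)\le R(f_C)\le\lambda_n$. Thus $\hat m\le m_0$.

Suppose that $m_0\ge1$. Since $n\tau_n^2\to\infty$, for large $n$ we have

$$\frac{n\eta}{4\ell_n}\ge\frac{\eta}{8\tau_n^2}\ge\frac1{\tau_n},\qquad\frac{2\tau_n}{\rho_n\delta}\le\tau_n^{1/2}.$$

We may therefore use in (5) the $k$ that attains $K_n$. For large $n$ and every $m<m_0$, this gives

$$S_n(m)\ge A^{-1}(\eta/8)^\alpha\rho_n\delta K_n-R(f_C)>\lambda_n.$$

Thus $\hat m=m_0$, which proves (8). The almost sure statement follows from the Borel–Cantelli lemma.

(ii) We use two standard facts (Kechris, 1995, § 8). A complete metric space is not meagre in itself. A non-meagre Borel set contains some open ball, apart from a meagre set.

Write $u(x)=I(x>1/2)$. By Lemma 1(b), there are $L<\infty$ and $g_n\in\mathcal G$ with $\|g_n\|\le L$ such that $g_n=u$ at the $n$ design points. Let $p_n(f)$ be the probability that the estimator equals zero when the curve is $f$. By Fubini's theorem, this is a Borel function of $(f(x_1),\ldots,f(x_n))$. Point evaluations are continuous on $\mathcal G$ by Assumption 1. Therefore

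$$U_N=\{g:p_n(g)>1/2\text{ for all }n\ge N\},$$

$$U_{N,j}=\{g:p_n(g+u/j)<1/2\text{ for all }n\ge N\}$$

are Borel subsets of $\mathcal G$. If the estimator is consistent at $g$ and at every $g+u/j$, then $g$ belongs to

$$\Gamma=\Big(\bigcup_NU_N\Big)\cap\bigcap_j\bigcup_{N}U_{N,j}.$$

It suffices to show that $\Gamma$ is meagre.

Suppose not. Then some $\Gamma\cap U_N$ is non-meagre. It therefore contains, apart from a meagre set, an open ball $O_2$ of some radius $2r$. Let $O_1$ be the concentric ball of radius $r$, and fix $j>L/r$. The sets $U_{N',j}$ $(N'\ge1)$ cover $\Gamma$, so $U_{N',j}\cap O_1$ is non-meagre for some $N'$.

Take $n\ge\max(N,N')$. The translate $(U_{N',j}\cap O_1)+g_n/j$ is a non-meagre subset of $O_2$, so it meets $U_N$. Hence some $g\in U_{N',j}$ has $g+g_n/j\in U_N$. But $g_n$ and $u$ agree on the design, so

$$1/2<p_n(g+g_n/j)=p_n(g+u/j)<1/2,$$

a contradiction. □

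### S4. *Proof of Theorem 2*

This is the change-of-measure argument of Stein's lemma; see Chambaz (2006) for its use in order estimation. Let $f'=f+dI(x>s)$, where $d\ne0$ and $s\in(0,1)$ is not a jump point of $f$. Let $\pi_n$ and $\pi_n'$ be the probabilities of $\{\tilde m\ne m_0\}$ under $f$ and $f'$. Since $f'$ has $m_0+1$ jumps, $\pi_n'\to1$.

The Kullback–Leibler divergence between the two laws of the data is at most $nd^2/(2\sigma^2)$. By the data processing inequality,

$$nd^2/(2\sigma^2)\ge\pi_n'\log(1/\pi_n)-\log2.$$

Thus $\limsup_n n^{-1}\log(1/\pi_n)\le d^2/(2\sigma^2)$. Now let $d\to0$. □

### S5. *Proof of Theorem 3*

Put $\delta_n=cB/\kappa_n$.

(i) By Assumption 3, we can choose $\theta\in(0,1)$ such that $\liminf_n\kappa_k(\theta)/\kappa_n>2/c$, where $k=\lfloor n^{1-\theta}\rfloor$. Both $1/\eta_n$ and $\kappa_n$ are $n^{o(1)}$, and $\rho\to1$. For all large $n$, therefore,

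$$\tau M^2\le1,\qquad k\le\frac{n\eta_n}{4\ell},\qquad\frac{2\tau}{\rho\delta_n}\le\theta,\qquad\rho\delta_n\kappa_k(\theta)>2B.$$

For each $f\in\mathcal F_n(c)$, Proposition 1 then gives $S_n(m_0)\le B$ and $S_n(m)>B$ for all $m<m_0$. The exceptional probability is as stated, because $\ell\tau^6\ge n^{\theta/4}$.

(ii) For large $n$, Lemma 1(b) gives a $g_n$ that agrees with $I(x>1/2)$ on the design and has $R(g_n)\le2\kappa_n/c$. Put

$$f_0=\delta_ng_n/2,\qquad f_1=-\delta_ng_n/2+\delta_nI(x>1/2).$$

Both continuous parts have roughness at most $B$. At the design points both curves equal $\delta_nI(x_i>1/2)/2$, which is at most $M$ for large $n$. So both belong to $\mathcal F_n(c)$ and give the same distribution of the data. They have different numbers of jumps, so the two error probabilities sum to at least one. □

### S6. *Proof of Theorem 4*

The function $\Psi(y)=E\arctan(y+\varepsilon_1)$ is continuous and strictly increasing, and $EV_i=\Psi\{f(x_i)\}$. Thus $\Psi\circ f$ is a continuous function plus a step function with nonzero jumps $e_j$ at the $s_j$. Put $l_j=\lfloor ns_j\rfloor$ and $e_*=\min_j|e_j|$. Since $\nu=o(n)$, uniformly in $l$,

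$$ET(l)=\sum_je_j(\nu-|l-l_j|)_++o(\nu).$$

By Hoeffding's inequality and a union bound, for large $n$ and outside an event of probability at most $Ce^{-cn^{1/2}}$,

$$\max_l\Big|T(l)-\sum_je_j(\nu-|l-l_j|)_+\Big|\le e_*\nu/4.\tag{10}$$

Assume (10), and take $n$ so large that the $l_j$ are more than $4\nu$ from each other and from $0$ and $n$. Let $N_j=\{l:|l-l_j|<\nu\}$. Then $|T(l_j)|\ge3e_*\nu/4$, while $|T|\le e_*\nu/4$ outside the $N_j$. Selecting an index in $N_j$ discards all of $N_j$ and none of any other $N_{j'}$.

By induction, the first $m_0$ selections consist of one index $\hat l_j$ from each $N_j$, with $|T(\hat l_j)|\ge|T(l_j)|$. By (10), both values have the sign of $e_j$. Hence $\operatorname{sgn}(e_j)\{T(\hat l_j)-T(l_j)\}\ge0$.

Now $T(l+1)-T(l)=V_{l+\nu+1}-2V_{l+1}+V_{l-\nu+1}$. For $1\le t<\nu$, it follows that $T(l_j\pm t)-T(l_j)$ is a linear combination of $3t$ of the $V_i$, with coefficients of modulus at most 2. Its mean is $-t\{e_j+o(1)\}$, uniformly in $t$. Hoeffding's inequality gives

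$$\operatorname{pr}\big[\operatorname{sgn}(e_j)\{T(l_j\pm t)-T(l_j)\}\ge0\big]\le e^{-ct}.$$

Sum over $j$, both signs and $t>r-1$. Together with (8) and $|l_j-ns_j|<1$, this proves the bound, after adjusting $C$. The almost sure rate follows from the Borel–Cantelli lemma, with $r$ a large multiple of $\log n$. □

### S7. *Proof of Proposition 2*

The oscillation bound in Assumption 1 is immediate in every example. Completeness is classical in Examples 1 and 2. The space in Example 3 is a quotient of a Banach space of pairs $(c,\mu)$. In Example 4, a Cauchy sequence converges uniformly, and Fatou's lemma gives convergence in norm.

Rescaling does not increase $R$ in Examples 1–3. In Example 4, $\omega_p(g_{a,b},t)\le b^{-1/p}\omega_p(g,bt)$, so Assumption 2 holds with $A=1$ and $\alpha=\max(0,1/p-\beta)$.

Write $N=2k-1$. Let $r_k$ be the ramp that is 0 on $[0,(k-1)/N]$, 1 on $[k/N,1]$ and linear in between. The function $\theta+(1-2\theta)r_k$ is admissible in (3), so

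$$\kappa_k(\theta)\le(1-2\theta)R(r_k)\tag{11}$$

whenever $r_k\in\mathcal G$.

(a) The two central grid points give the lower bound. Concavity gives $\min(1,Nt)\le\omega(t)/\omega(1/N)$, so $R(r_k)\le1/\omega(1/N)$.

(b) Here $R(r_k)=1$.

(c) Put $w_j=\{1-(2j-1)/(2k)\}/(2j-1)$ and

$$\Lambda(g)=\sum_{j=1}^kw_j\Big\{g\Big(\frac{k-1+j}N\Big)-g\Big(\frac{k-j}N\Big)\Big\}.$$

The sum $(4/\pi)\sum_jw_j\sin\{(2j-1)y\}$ is a Fejér mean of the function $\operatorname{sgn}(\sin y)$, so its modulus is at most one. Consequently

$$|\Lambda(e^{\mathrm i\xi x})|=2\Big|\sum_jw_j\sin\frac{(2j-1)\xi}{2N}\Big|\le\frac\pi2,$$

and $|\Lambda(g)|\le\pi R(g)/2$ on $\mathcal G$. Any $g$ admissible in (3) has $\Lambda(g)\ge(1-2\theta)\sum_jw_j$, and $\sum_jw_j=\tfrac12\log k+O(1)$. This proves the lower bound.

For the upper bound, let $G(y)=\operatorname{sgn}(y)\chi(y)/2$, where $\chi$ is smooth, compactly supported and equal to 1 on $[-1,1]$. The distributional derivative of $G$ is a unit point mass plus a smooth compactly supported function. Its Fourier transform $\widehat G(\xi)=\int G(y)e^{-\mathrm i\xi y}dy$ is therefore bounded and satisfies $|\widehat G(\xi)|\le|\xi|^{-1}+C\xi^{-2}$.

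Let $G_N$ be the convolution of $G$ with the uniform density on $[-1/(2N),1/(2N)]$. Then $r_k(x)=1/2+G_N(x-1/2)$ on $[0,1]$. By Fourier inversion,

$$R(r_k)\le\frac1{2\pi}\int|\widehat G(\xi)|\min(1,2N/|\xi|)\,d\xi\le\pi^{-1}\log N+O(1).$$

Now apply (11).

(d) *Ramps.* The increments of $r_k$ at lag $h$ lie between 0 and $\min(1,Nh)$, and their integral is at most $h$. Hence

$$\omega_p(r_k,t)\le t^{1/p}\{\min(1,Nt)\}^{1-1/p}.$$

So $R(r_k)$ is bounded if $\beta<1/p$, or if $\beta=1/p$ and $q=\infty$. In the critical case, $R(r_k)\le\log N+O(1)$. All the remaining cases have $p>1$.

*The case $\beta=1/p$, $1<q<\infty$.* For any compactly supported Lipschitz function $\phi$, any centre $z$ and any $h>0$,

$$t^{-1/p}\omega_p[\phi\{(\cdot-z)/h\},t]\le C\,\Theta(t/h),\qquad\Theta(v)=v^{-1/p}\min(1,v),\tag{12}$$

where $C$ depends only on $\phi$ and $p$. Both $\int_0^\infty\Theta(v)\,dv/v$ and $\sup_t\sum_{j\in\mathbb Z}\Theta(2^jt)$ are finite. A sum of $J$ distinct terms $\Theta(2^jt)$ therefore has $L^q(dt/t)$ norm $O(J^{1/q})$.

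Take $\phi(y)=(1-|y|)_+$ and

$$g(x)=\sum_{i=k}^N\frac1J\sum_{j=J+1}^{2J}\phi\{2^j(x-i/N)\}.$$

For large $J$, this function interpolates the step exactly, and $R(g)\le1+CkJ^{1/q-1}$. Letting $J\to\infty$ gives $\kappa_k\le1$.

*The critical lower bound.* Put $Q(g)=\int_0^1t^{-1-1/p}\omega_p(g,t)\,dt$ and let $k\ge2$. Write $t_j=2^{-j}/N$ for $j\ge0$. Let $E_jg$ replace $g$ by its mean on each cell of the uniform partition of mesh $t_j$. Jensen's inequality on each cell gives

$$\|g-E_jg\|_p^p\le\frac2{t_j}\int_0^{t_j}\|g(\cdot+h)-g\|_{L^p[0,1-h]}^p\,dh\le2\,\omega_p(g,t_j)^p.$$

Let $F_j$ be equal, on each $[i/N,(i+1)/N)$, to the mean of $g$ over $[i/N,i/N+t_j]$. Then $F_0=E_0g$. By continuity, $F_j$ converges to the function $F$ that equals $g(i/N)$ on $[i/N,(i+1)/N)$.

On that cell, $F_{j+1}-F_j$ is the mean of $g-E_jg$ over $[i/N,i/N+t_{j+1}]$. Jensen's inequality gives $\|F_{j+1}-F_j\|_p^p\le2^{j+1}\|g-E_jg\|_p^p$. Summing over $j$, and using the monotonicity of $\omega_p(g,\cdot)$ on each $[t_j,2t_j]$, we obtain

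$$\|g-F\|_p\le CN^{-1/p}\sum_{j\ge0}t_j^{-1/p}\omega_p(g,t_j)\le C'N^{-1/p}Q(g),$$

where the constants depend only on $p$.

If $g$ is admissible in (3), then $F\le\theta$ on $[0,k/N)$ and $F\ge1-\theta$ on $[k/N,1)$. Also $1/2\le k/N\le2/3$. For $t\le1/3$, it follows that

$$(1-2\theta)t^{1/p}\le\omega_p(F,t)\le\omega_p(g,t)+2C'N^{-1/p}Q(g).$$

For large $N$, multiply by $t^{-1-1/p}$ and integrate over $[N^{-1}\log N,1/3]$. This yields

$$(1-2\theta)\log\frac N{3\log N}\le Q(g)\{1+2pC'(\log N)^{-1/p}\}.\tag{13}$$

In the critical case $Q\le R$, so (11) and (13) give $\kappa_k(\theta)\sim(1-2\theta)\log k$. If $\beta>1/p$, Hölder's inequality gives $Q\le CR$, and (13) shows that $\kappa_k\to\infty$. □

### S8. *Proof of Proposition 3*

The functional $L_n(g)=(nh_n)^{-1}\sum_ig(x_i)W\{(x_i-1/2)/h_n\}$ is linear and continuous on $\mathcal G$. Choose a smooth compactly supported $\phi$ with $\int\phi W\ne0$, and put $\phi_n(x)=\phi\{(x-1/2)/h_n\}$.

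The norms $\|\phi_n\|$ are bounded, by Fourier inversion in Example 3 and by (12) in the critical Besov class. Convergence of Riemann sums gives $L_n(\phi_n)\to\int\phi W$. Hence the operator norms of $L_n/t_n$ tend to infinity.

By the uniform boundedness principle, some $f\in\mathcal G$ has $|L_n(f)|>t_n$ for infinitely many $n$. The kernel statistic equals $L_n(f)$ plus a symmetric random variable, which gives the claim. □

## REFERENCES

BERTANHA, M. & MOREIRA, M. J. (2020). Impossible inference in econometrics: theory and applications. *Journal of Econometrics* **218**, 247–270.

BOEKEN, P., SKAPINAKIS, E., GENIN, K. & MOOIJ, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

CATONI, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48**, 1148–1185.

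CHAMBAZ, A. (2006). Testing the order of a model. *Annals of Statistics* **34**, 1166–1203.

DAVIES, P. L. & KOVAC, A. (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics* **29**, 1–65.

DEMBO, A. & PERES, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics* **22**, 106–117.

DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* **16**, 1390–1420.

EICHINGER, B. & KIRCH, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli* **24**, 526–564.

FRICK, K., MUNK, A. & SIELING, H. (2014). Multiscale change point inference. *Journal of the Royal Statistical Society (Series B)* **76**, 495–580.

GELB, A. & TADMOR, E. (1999). Detection of edges in spectral data. *Applied and Computational Harmonic Analysis* **7**, 101–135.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

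KAMAT, V. (2018). On nonparametric inference in the regression discontinuity design. *Econometric Theory* **34**, 694–703.

KECHRIS, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

LOADER, C. R. (1996). Change point estimation using nonparametric regression. *Annals of Statistics* **24**, 1667–1678.

LUKÁCS, F. (1920). Über die Bestimmung des Sprunges einer Funktion aus ihrer Fourierreihe. *Journal für die reine und angewandte Mathematik* **150**, 107–112.

MÜLLER, H.-G. & SONG, K.-S. (1997). Two-stage change-point estimators in smooth regression models. *Statistics and Probability Letters* **34**, 323–335.

PEIN, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

QIU, P. (1994). Estimation of the number of jumps of the jump regression functions. *Communications in Statistics—Theory and Methods* **23**, 2141–2155.

QIU, P. & YANDELL, B. (1998). A local polynomial jump detection algorithm in nonparametric regression. *Technometrics* **40**, 141–152.

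SPOKOINY, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Annals of Statistics* **26**, 1356–1378.

VERZELEN, N., FROMONT, M., LERASLE, M. & REYNAUD-BOURET, P. (2023). Optimal change-point detection and localization. *Annals of Statistics* **51**, 1586–1610.

WU, J. S. & CHU, C. K. (1993). Kernel-type estimators of jump points and values of a regression function. *Annals of Statistics* **21**, 1545–1566.

WU, W. & ZHOU, Z. (2019). Multiscale jump testing and estimation under complex temporal dynamics. arXiv:1909.06307.

XIA, Z. & QIU, P. (2015). Jump information criterion for statistical inference in estimating discontinuous curves. *Biometrika* **102**, 397–408.

YIN, Y. Q. (1988). Detection of the number, locations and magnitudes of jumps. *Communications in Statistics—Stochastic Models* **4**, 445–455.
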